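\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\simplex}{\Delta^{n-1}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Complete Flat Pal-Wong Geometries of Bounded Skewness\\ Exist Only on the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Aitchison geometry of compositional data is Euclidean, and it is generated by an exponentially concave potential in the sense of Pal and Wong. We ask which sample spaces and which potentials share this property. For smooth potentials of bounded skewness, i.e.\ self-concordant ones, we prove that a bounded convex domain carries a complete flat geometry of this kind if and only if it is a simplex. In particular, only simplicial cones admit a smooth logarithmically homogeneous self-concordant barrier with flat Hessian metric. On the simplex with $n$ parts, the skewness constant of such a geometry is at least $n$, with equality only for the Aitchison geometry. Arbitrarily close above this value we construct an infinite-dimensional family of complete flat geometries invariant under all permutations of the parts. For $n\ge3$ they give pairwise different Fr\'echet means and pairwise different path-independent rules for difference-in-differences. The rigidity proof combines a dilation symmetry of the flatness equations with a local-to-global criterion for a convex cone to be simplicial.
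\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this work is the Euclidean structure of the open simplex
\[
\simplex=\Bigl\{p\in\R^n: p_i>0,\ \sum_i p_i=1\Bigr\}.
\]
Aitchison's log-ratio transform \cite{aitchison} identifies $\simplex$ with an inner-product space, and compositional data analysis rests on this identification. Means have a closed form, a change observed at one composition can be applied at any other, and neither operation leaves the sample space.

Pal and Wong \cite{palwong} attach a logarithmic divergence to every exponentially concave potential $\phi$, and with it the metric $g=-\Phi^{-1}\nabla^2\Phi$, where $\Phi=\exp\phi$. Wong \cite{wong} extended the construction to general convex domains. Navas \cite{navas} builds estimators on the Levi-Civita connection of $g$. He shows that the potential $c\sum_i\log p_i$ generates the Aitchison metric, up to scale, at the critical weight $c=1/n$, and that for $n\ge3$ no other weight gives a flat metric. Flatness is what gives his Fr\'echet estimator a closed form and makes his counterfactuals independent of a path. This raises two questions. Can a potential generate a Euclidean geometry on a sample space other than the simplex? And on the simplex, is Aitchison's the only one that treats all parts alike?

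In affine differential geometry, $g$ is the centroaffine metric of a hyperbolic hypersurface, and its flatness is well understood locally. Ferapontov \cite{ferapontov} identified it with the associativity equations, whose semisimple solutions are described by the Darboux-Egorov system \cite{dubrovin} and can be produced by Zakharov's dressing method \cite{zakharov}. The flat examples have been classified under further differential conditions, for affine spheres \cite{vls} and for parallel cubic form \cite{chm}. Without such conditions, Euclidean space carries families of Hessian structures depending on arbitrary functions \cite{kito}. Complete flat hypersurfaces of the opposite, elliptic type appear in \cite{sxx}.

Large-scale geometry gives partial information on the domain. A bound on the cubic form makes a complete $g$ comparable to the Hilbert metric \cite{nn,hildebrand}, and a Hilbert geometry quasi-isometric to Euclidean space is that of a polytope \cite{cv}. This route ends there, because the Hilbert geometry of every polytope is bi-Lipschitz to Euclidean space \cite{bernig}.

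Our main contribution answers both questions, in every dimension, for smooth potentials of bounded skewness (Theorem~\ref{thm:main}). The hypothesis says that the two dual connections differ by a bounded tensor, and it is the self-concordance of convex optimization. Under it, a complete flat geometry forces the domain to be a simplex. On the simplex, the Aitchison geometry is the unique one of least skewness. Every larger skewness bound admits an infinite-dimensional family of permutation-invariant ones. The local equations, and the type of integral equation used in the construction, are due to the authors cited above. What we add is the determination of the domain and the global symmetric examples. We do not know whether the first result holds for unbounded skewness.

The text has three further sections. Section~\ref{sec:flat} encodes a complete flat geometry as a field of commutative products, which can be dilated, and gives its normal form. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:app} draws the consequences for means and for difference-in-differences, and closes with an outlook. Proofs not given in the text are in the appendix named in parentheses.

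\section{Flat structures generated by a potential}\label{sec:flat}

\subsection{Generators, cones and skewness}

Let $U\subset\R^n$, $n\ge2$, be an open convex cone containing no line, and let $\Omega$ be a bounded hyperplane section of it. Every bounded convex domain of dimension $n-1$ arises in this way. It is a simplex exactly when $U$ is \emph{simplicial}, i.e.\ linearly equivalent to the positive orthant. We write $x\le y$ for $y-x\in\bar U$.

A \emph{generator} is a smooth function $\phi$ on $\Omega$ such that $\Phi=\exp\phi$ has negative definite Hessian. We extend $\Phi$ to $U$ homogeneously of degree one. The tensor $-\Phi^{-1}\nabla^2\Phi$ on $U$ is scale invariant with radial kernel, so it is the pullback of $g$ under the radial projection. Hence
\begin{equation}\label{eq:G}
G:=-\nabla^2\phi=g+d\phi^2
\end{equation}
makes $U$ the Riemannian product of $(\Omega,g)$ and a line.

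\begin{definition}[Euclidean generator, skewness]
A generator is \emph{Euclidean} if $g$, or equivalently $G$, is complete and flat. The \emph{skewness constant} of a generator is
\[
\nu(\phi)=\sup_{x\in U,\ v\ne0}\frac{\nabla^3\phi(x)(v,v,v)^2}{4\,G_x(v,v)^3}.
\]
\end{definition}

Thus $\nu(\phi)\le\nu$ is the self-concordance inequality \cite{nn} for the function $-\nu\phi$. To read it statistically, define a product on each tangent space by
\begin{equation}\label{eq:product}
G(v\circ w,y)=\tfrac12\nabla^3\phi(v,w,y).
\end{equation}
By homogeneity the position vector $x$ is the unit of this product, $G(x,\cdot)=d\phi$ and $G(x,x)=1$. The Levi-Civita connection of $G$ is $D_vw-v\circ w$, with $D$ the ordinary derivative. The mixture connection of Pal and Wong is the one that $D$ induces on $\{\Phi=1\}$ by radial projection. It therefore differs from the Levi-Civita connection of $g$ by the tangential part of $v\circ w$. So $\nu(\phi)$ is finite exactly when the Amari-Chentsov tensor is bounded in the metric $g$.

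The model case is $\phi=\sum_i\pi_i\log x_i$ with $\pi\in\simplex$. Here $G=\sum_i\pi_i(d\log x_i)^2$, the generator is Euclidean, and $\nu(\phi)=\max_i1/\pi_i$. Uniform weights give the Aitchison geometry.

\subsection{Product fields and their dilations}

We describe a Euclidean generator by writing \eqref{eq:product} in orthonormal flat coordinates $u$. For a symmetric trilinear form $C$ on Euclidean $\R^n$, let $C_v$ be the symmetric matrix of $C(v,\cdot,\cdot)$.

\begin{definition}[Product field]
Fix a unit vector $\ee\in\R^n$. A \emph{product field} is a smooth field $C(u)$, $u\in\R^n$, of symmetric trilinear forms such that, for all constant vectors $v,w$,
\begin{equation}\label{eq:field}
\partial_vC_w=\partial_wC_v,\qquad C_vC_w=C_wC_v,\qquad C_\ee=I.
\end{equation}
We write $\Cc(\sigma)$ for the product fields with operator norm $\|C_v(u)\|\le\sigma|v|$ for all $u,v$.
\end{definition}

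The first two equations make the linear system
\begin{equation}\label{eq:Z}
\partial_vZ=ZC_v,\qquad Z(0)=I,
\end{equation}
integrable. Its solution is invertible everywhere, and we set $x_C(u)=Z(u)\ee$.

\begin{proposition}[Generators and product fields]\label{prop:fields}
For every product field, $x_C$ is a diffeomorphism of $\R^n$ onto an open convex cone $U_C$ containing no line. The formula $\phi(x_C(u))=\ee\cdot u$ defines a Euclidean generator, for which $x_C$ is an isometry carrying $C$ to $\frac12\nabla^3\phi$. Moreover, for $t\ge1$,
\begin{equation}\label{eq:length}
t^{-1}x_C(u)\le x_C(u')\le t\,x_C(u)\quad\Longrightarrow\quad|u-u'|\le\sqrt{2t}.
\end{equation}
Every Euclidean generator arises in this way, up to a linear isomorphism and an additive constant.
\end{proposition}

The convexity statement is an instance of a theorem of Shima and Yagi \cite{shimayagi}; we include a proof (Appendix~\ref{app:fields}).

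At each point the product is diagonal. The commuting symmetric matrices $C_v$ have a common orthonormal eigenbasis $e_1,\dots,e_n$, and the symmetry of $C$ then forces $C=\sum_i\lambda_ie_i^{\otimes3}$. The condition $C_\ee=I$ reads $\lambda_i\,\ee\cdot e_i=1$. After a choice of signs,
\begin{equation}\label{eq:diagonal}
C_v=\sum_i\frac{v\cdot e_i}{H_i}\,e_ie_i\T,\qquad H_i=\ee\cdot e_i>0,\qquad\sum_iH_i^2=1.
\end{equation}
Consequently $\nu(\phi)=\sup_u\max_iH_i^{-2}$, and $\nu(\phi)\le\sigma^2$ if and only if $C\in\Cc(\sigma)$. For a \emph{constant} field, $Z(u)=\exp C_u$ and
\begin{equation}\label{eq:constant}
x_C(u)=\sum_i\exp\Bigl(\frac{u\cdot e_i}{H_i}\Bigr)H_ie_i.
\end{equation}
Its cone is therefore simplicial, and its generator is the model case with $\pi_i=H_i^2$.

The equations \eqref{eq:field} contain no length scale. If $C\in\Cc(\sigma)$, then so is
\begin{equation}\label{eq:dilation}
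C^{z,a}(u)=C(a+u/z),\qquad z>0,\quad a\in\R^n.
\end{equation}
Changing $a$ only moves the base point and applies a linear map to the cone. Changing $z$, the spectral parameter of the associativity equations \cite{dubrovin}, produces a new cone with no evident relation to the old one.

\subsection{The normal form}

The local canonical coordinates of \cite{dubrovin} are global in our setting, and they play the part of the logarithms of the components. In these coordinates we write $\partial_i=\partial/\partial r_i$.

\begin{proposition}[Global logarithmic coordinates]\label{prop:normal}
For every Euclidean generator there is a diffeomorphism $r:U\to\R^n$ such that $\partial_i\circ\partial_i=\partial_i$ and $\partial_i\circ\partial_j=0$ for $i\ne j$. It is unique up to permutation and translation. In these coordinates
\[
\pi:=(\partial_i\phi)_i\in\simplex,\qquad G=\sum_i\pi_i\,dr_i^2,\qquad\nu(\phi)=\sup_r\max_i\frac1{\pi_i},
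\]
and the functions $\beta_{ij}=\partial_i\partial_j\phi/(2\sqrt{\pi_i\pi_j})$, $i\ne j$, satisfy
\begin{equation}\label{eq:DE}
\partial_l\beta_{ij}=\beta_{il}\beta_{lj}\qquad(i,j,l\text{ distinct}).
\end{equation}
Conversely, every smooth function on $\R^n$ whose gradient takes values in a compact subset of $\simplex$ and which satisfies \eqref{eq:DE} is the expression of a Euclidean generator in these coordinates.
\end{proposition}

The proposition leaves open which cone a solution belongs to, since the cone is only obtained by integrating \eqref{eq:Z} over all of $\R^n$ (Appendix~\ref{app:normal}).

\section{Rigidity of the domain and freedom of the generator}\label{sec:main}

\subsection{The main theorem}

\begin{theorem}[Euclidean generators of bounded skewness]\label{thm:main}
Let $\Omega$ be a bounded open convex set of dimension $n-1\ge1$.
\begin{enumerate}
\item[(a)] If $\Omega$ carries a Euclidean generator with $\nu(\phi)<\infty$, then $\Omega$ is a simplex.
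\item[(b)] Every Euclidean generator on $\simplex$ has $\nu(\phi)\ge n$. Equality holds exactly for $\phi=\frac1n\sum_i\log p_i+\mathrm{const}$.
\item[(c)] For every $\nu>n$ there is $\varepsilon>0$ with the following property. To each even $k\in C_c^\infty(-1,1)$ with $\|k\|_\infty\le\varepsilon$ one can assign a permutation-invariant Euclidean generator $\phi_k$ on $\simplex$ with $\nu(\phi_k)\le\nu$. The generator $\phi_0$ is the one in (b), and $\phi_k-\phi_{k'}$ is constant only if $k=k'$.
\end{enumerate}
\end{theorem}

A self-concordant barrier has a complete Hessian metric \cite{nt}. If it is logarithmically homogeneous with parameter $\nu$, dividing it by $-\nu$ gives a generator of skewness constant at most $\nu$. Part (a) thus has the following form in the language of optimization.

\begin{corollary}[Flat barriers]
An open convex cone containing no line admits a smooth logarithmically homogeneous self-concordant barrier with flat Hessian metric if and only if it is simplicial.
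\end{corollary}

Part (b) follows from Section~\ref{sec:flat}. Since $\pi\in\simplex$, we have $\max_i1/\pi_i\ge n$, and $\nu(\phi)=n$ forces $\pi\equiv\one/n$. Then $\beta=0$, the frame $e_i$ is constant by \eqref{eq:frame} below, and \eqref{eq:constant} identifies $\Phi$ with a multiple of the geometric mean. We turn to (a) and (c).

\subsection{The defect of a cone}

We measure how far a cone is from being simplicial as seen from one of its points. A \emph{pair at $x\in U$} consists of two $n\times n$ matrices $(V,F)$ such that
\begin{itemize}
\item the columns of $V$ lie in $\bar U$, and $V\one=x$;
\item the rows of $F$ are linear functionals that are nonnegative on $U$.
\end{itemize}
The columns are candidate vertices and the rows candidate facets. The \emph{error} of the pair is the largest absolute value of an entry of $FV-I$.

\begin{definition}[Defect]
The \emph{defect} $\delta(U,x)$ is the least error of a pair at $x$.
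\end{definition}

Taking $F=0$ shows that $\delta\le1$. The least error is attained: the columns satisfy $0\le v_j\le x$, and for error at most one the rows satisfy $f_i\cdot x\le n+1$, and both are compactness conditions. The defect is invariant under linear isomorphisms. It vanishes if and only if $U$ is simplicial, because $FV=I$ gives
\[
V\R^n_{\ge0}\subset\bar U\subset\{y:Fy\ge0\}=V\R^n_{\ge0}.
\]

A small defect at one point says little, since a simplex with a tiny corner cut off has one. The next result says that a small defect throughout a neighborhood improves itself at the center. It is a statement about convex cones alone.

\begin{proposition}[Self-improvement of the defect]\label{prop:improve}
There is $\delta_0\in(0,1)$, depending only on $n$, with the following property. Let $0\le\delta\le\delta_0$ and $x\in U$. If $\delta(U,y)\le\delta$ for all $y$ with $x/8\le y\le8x$, then $\delta(U,x)\le\delta/2$. In particular, a cone that is not simplicial has a point of defect greater than $\delta_0$.
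\end{proposition}

A vertex is located more accurately from a point close to it, and so is a facet. The proof takes each vertex and each facet from its own point of view, and uses positivity to show that they fit together (Appendix~\ref{app:improve}).

For a product field, put $\delta(C)=\delta(U_C,\ee)$, the defect at the base point $x_C(0)=\ee$. Bounded skewness enters the proof of (a) only through the following lemma (Appendix~\ref{app:continuity}).

\begin{lemma}[Continuity of the defect]\label{lem:continuity}
Fix $n$ and $\sigma$.
\begin{enumerate}
\item[(i)] If $C^{(m)}\to C$ locally uniformly in $\Cc(\sigma)$, then $\delta(C^{(m)})\to\delta(C)$.
\item[(ii)] For every $\epsilon>0$ there is $\theta>1$ such that $|\delta(C^{\theta,0})-\delta(C)|\le\epsilon$ for all $C\in\Cc(\sigma)$.
\end{enumerate}
\end{lemma}

\subsection{The domain is a simplex}

The argument follows a point of large defect through the dilations \eqref{eq:dilation}, in the manner of the point selection used in blow-up arguments.

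\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Proposition~\ref{prop:fields} we may assume $U=U_C$ with $C\in\Cc(\sigma)$. Put
\[
E(z,a)=\delta(C^{z,a}).
\]
If $Z$ solves \eqref{eq:Z} for $C^{z,0}$, then $u\mapsto Z(za)^{-1}Z(za+u)$ solves it for $C^{z,a}$. Thus $E(z,a)$ is the defect of the single cone $U_{C^{z,0}}$ at the point with flat coordinate $za$.

We apply Proposition~\ref{prop:improve} to that cone with $\delta=\delta_0$, together with \eqref{eq:length} for $t=8$. This gives
\begin{equation}\label{eq:step1}
E(z,a)>\delta_0/2\quad\Longrightarrow\quad E(z,a')>\delta_0\ \text{ for some $a'$ with }|a'-a|\le4/z.
\end{equation}
Lemma~\ref{lem:continuity}(ii), applied to the fields $C^{z,a}$, gives one $\theta>1$ such that for all $z$ and $a$
\begin{equation}\label{eq:step2}
E(z,a)>\delta_0\quad\Longrightarrow\quad E(\theta z,a)>\delta_0/2.
\end{equation}

Suppose that $U$ is not simplicial. Then $E(1,a_0)>\delta_0$ for some $a_0$, by Proposition~\ref{prop:improve}. Alternating \eqref{eq:step2} and \eqref{eq:step1}, we obtain points $a_m$ with
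\[
E(\theta^m,a_m)>\delta_0,\qquad|a_{m+1}-a_m|\le4\,\theta^{-m-1}.
\]
The steps are summable, so $a_m$ converges to some $a_\infty\in\R^n$. Since $C$ is continuous, the fields $C(a_m+u/\theta^m)$ converge locally uniformly in $u$ to the constant field $C(a_\infty)$. That field lies in $\Cc(\sigma)$, and its cone is simplicial by \eqref{eq:constant}. Lemma~\ref{lem:continuity}(i) now gives $E(\theta^m,a_m)\to0$, a contradiction.
\end{proof}

\subsection{Symmetric generators above the critical value}

For (c) we solve \eqref{eq:DE} by an integral equation of the type used in \cite{zakharov}. We arrange it so that the solution is global, has positive weights and respects permutations.

Let $k$ be as in the theorem, with $\varrho:=2(n-1)\varepsilon\le1/4$. On $X=\{1,\dots,n\}\times\R$ consider the symmetric kernel
\[
K\bigl((i,s),(j,t)\bigr)=\begin{cases}k(s-t),&i\ne j,\\0,&i=j.\end{cases}
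\]
For $r\in\R^n$ let $X_r=\{(i,s):s\le r_i\}$, with endpoints $b_i=(i,r_i)$. The operator $(T_rf)(a)=\int_{X_r}K(a,c)f(c)\,dc$ has norm at most $\varrho$ on the bounded functions on $X$. We may therefore define
\begin{equation}\label{eq:resolvent}
\begin{gathered}
h_r=(I+T_r)^{-1}1,\qquad\Gamma_r(\cdot,b)=(I+T_r)^{-1}K(\cdot,b),\\
\tilde H_i(r)=h_r(b_i),\qquad\beta_{ij}(r)=-\Gamma_r(b_i,b_j)\quad(i\ne j).
\end{gathered}
\end{equation}

\begin{lemma}[The resolvent solution]\label{lem:resolvent}
The functions $\tilde H_i$ and $\beta_{ij}$ are smooth, invariant under $r\mapsto r+t\one$ and equivariant under permutations. They satisfy \eqref{eq:DE} and
\[
\beta_{ij}=\beta_{ji},\qquad\partial_j\tilde H_i=\beta_{ij}\tilde H_j\quad(i\ne j),\qquad|\tilde H_i-1|\le\frac{\varrho}{1-\varrho}.
\]
The map $k\mapsto\beta$ is injective.
\end{lemma}

The verification differentiates the Neumann series (Appendix~\ref{app:resolvent}).

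\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
For $i\ne j$, the derivative $\partial_j\tilde H_i^2=2\beta_{ij}\tilde H_i\tilde H_j$ is symmetric in $i,j$. Hence $\sum_i\tilde H_i^2dr_i$ is closed, and
\[
\partial_j\sum_i\tilde H_i^2=\sum_i\partial_i\tilde H_j^2=0
\]
by translation invariance. So $\pi_i=\tilde H_i^2/\sum_j\tilde H_j^2$ is the gradient of a permutation-invariant function $\phi$ of $r$ with $\phi(0)=0$. Its coefficients $\beta_{ij}$ are those of \eqref{eq:resolvent}, and $\pi_i\ge(1-2\varrho)^2/n$. Proposition~\ref{prop:normal} gives a Euclidean generator with skewness constant at most $n/(1-2\varrho)^2$, which is at most $\nu$ for small $\varepsilon$. By part (a) its cone is simplicial.

Choose the flat coordinates so that $u=0$ at $r=0$. A permutation of $r$ is an isometry that fixes this point and preserves the product. It therefore acts on $u$ by an orthogonal matrix $O$ that preserves the field $C$ and the vector $\ee$. Uniqueness in \eqref{eq:Z} gives $Z(Ou)=OZ(u)O\T$, hence $x_C(Ou)=Ox_C(u)$. The symmetric group thus acts faithfully and linearly on $U_C$, preserving $\phi$.

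Normalize vectors $v_1,\dots,v_n$ on the extreme rays by $\sum_jv_j=\ee$. Each $O$ permutes the rays and fixes $\ee$, so it permutes the $v_j$. By faithfulness all $n!$ permutations occur. In the basis $(v_j)$ we obtain a permutation-invariant generator $\phi_k$ on the orthant, whose logarithmic coordinates vanish at $\one$.

If $\phi_k-\phi_{k'}$ is constant, the two systems of logarithmic coordinates agree up to a permutation, because both vanish at $\one$. By equivariance the functions $\beta$ agree, and so $k=k'$. For $k=0$ the weights are uniform, which is the case of (b).
\end{proof}

\section{Applications: Euclidean methods as a choice of potential}\label{sec:app}

\subsection{Means and counterfactuals}

For a Euclidean generator, let $w:\Omega\to\R^{n-1}$ be an isometry. The Fr\'echet mean of a sample $p_1,\dots,p_N$ and the difference-in-differences counterfactual of three cells, as defined in \cite{navas}, become
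\begin{equation}\label{eq:rules}
\hat q=w^{-1}\Bigl(\frac1N\sum_mw(p_m)\Bigr),\qquad
\omega^{\mathrm{cf}}=w^{-1}\bigl(w(\omega_{10})+w(\omega_{01})-w(\omega_{00})\bigr).
\end{equation}
Both are always defined, and the second involves no choice of path.

Theorem~\ref{thm:main}(a) shows that, among generators of bounded skewness, this Euclidean calculus is special to compositions. It is unavailable on covariance matrices of size at least two and unit trace. It is also unavailable on any polytope of contingency tables with fixed margins that is not a simplex. On such spaces, every complete geometry from a generator of bounded skewness has nonzero curvature somewhere.

On the simplex the situation is reversed. The generator $\phi_0$ gives the closed geometric mean and the log-ratio counterfactual of Boussim \cite{boussim}. One might expect flatness, completeness and symmetry in the parts to single these out among the geometries generated by a potential, but they do not.

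\begin{corollary}[Distinct Euclidean procedures]\label{cor:distinct}
Let $n\ge3$ and $k\ne k'$. The generators $\phi_k$ and $\phi_{k'}$ give different Fr\'echet means for some sample of two compositions, and different counterfactuals for some three cells.
\end{corollary}

\begin{proof}
Suppose that one of the two rules agrees for the charts $w$ and $w'$. Then $w'\circ w^{-1}$ is continuous and preserves midpoints, so it is affine, and both metrics are constant in the chart $w$. At the barycenter both are permutation-invariant inner products on $\{v:\sum_iv_i=0\}$, hence proportional. So $g'=cg$ everywhere.

Differentiating $\Phi g=-\nabla^2\Phi$ in affine coordinates on $\Omega$ shows that $\partial_lg_{ij}+g_{ij}\partial_l\phi$ is symmetric in $j,l$. The same holds for $g'$. Subtracting, the form $\alpha=d\phi_{k'}-d\phi_k$ satisfies $g_{ij}\alpha_l=g_{il}\alpha_j$. As $\dim\Omega\ge2$, there is $v\ne0$ with $\alpha(v)=0$, and then $g(v,v)\alpha=0$. Thus $\phi_{k'}-\phi_k$ is constant and $k=k'$.
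\end{proof}

What does single out the log-ratio procedures in this class is Theorem~\ref{thm:main}(b): their generator has the least skewness.

\subsection{Outlook}

Two questions remain open. The first is whether part (a) holds for unbounded skewness. Propositions~\ref{prop:fields}, \ref{prop:normal} and \ref{prop:improve} do not use the bound. Without it, however, the factor $\theta$ in \eqref{eq:step2} may depend on the point, and the sequence $a_m$ could escape to infinity. The second concerns Bregman geometries, which we have not treated. Separable convex potentials generate complete flat metrics on products of intervals, and it is natural to ask whether, under self-concordance, these are the only possible domains.

\appendix

\section{Derivations for the flat structures}

\subsection{Proof of Proposition~\ref{prop:fields}}\label{app:fields}

Write $x=x_C$ and $\xi=Z^{-\top}\ee$. The symmetry of $C$ gives $C_v\ee=C_\ee v=v$, so
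\[
dx=Z\,du,\qquad d\xi=-Z^{-\top}du,\qquad\xi\cdot x=1,\qquad x(u+t\ee)=\exp(t)\,x(u).
\]
In particular $x$ is a local diffeomorphism.

Call a path $\gamma:[0,1]\to\R^n$ a \emph{segment} if $\gamma'=Z(\gamma)^{-1}v$ for a constant $v$. Equivalently, $x(\gamma(s))=x(\gamma(0))+sv$. Along a segment $(\xi\cdot v)'=-|\gamma'|^2$. Hence a segment from $u$ to $u'$ satisfies
\begin{equation}\label{eq:energy}
\operatorname{length}(\gamma)^2\le\int_0^1|\gamma'|^2ds=\bigl(\xi(u)-\xi(u')\bigr)\cdot\bigl(x(u')-x(u)\bigr).
\end{equation}

Fix $u$. The set of endpoints of segments starting at $u$ is open, since solutions depend continuously on $v$ and $x$ is a local diffeomorphism. It is also closed. Indeed, if the endpoints converge, so do the vectors $v$, and by \eqref{eq:energy} the segments stay in a fixed compact set; they therefore converge to a segment. So any two points are joined by a segment. It follows that $x$ is injective and that its image is convex. The image is a cone by homogeneity.

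For $\phi=\ee\cdot u$ we have $d\phi=\xi\cdot dx$. In the coordinates $x$ this gives $-\nabla^2\phi=Z^{-\top}Z^{-1}$, which is the metric $|du|^2$. The form $d\phi$ has norm one, so $-\Phi^{-1}\nabla^2\Phi=G-d\phi^2$ is positive semidefinite with radial kernel. Being positive and concave on the cone, $\Phi$ is nondecreasing in the directions of $\bar U_C$, that is,
\begin{equation}\label{eq:positive}
\xi(u)\cdot p\ge0\qquad(u\in\R^n,\ p\in\bar U_C).
\end{equation}
If $\pm p\in\bar U_C$, then $\xi\cdot p\equiv0$, and differentiating gives $p=0$. Thus $U_C$ contains no line, and $\phi$ is a Euclidean generator.

The fields $Zv$ with $v$ constant are parallel for $G$. The formula for the Levi-Civita connection then gives
\begin{equation}\label{eq:parallel}
Zv\circ Zw=\partial_v(Zw)=ZC_vw,
\end{equation}
which identifies $C$ with $\frac12\nabla^3\phi$. Under the hypothesis of \eqref{eq:length}, both $\xi(u)\cdot x(u')$ and $\xi(u')\cdot x(u)$ are at most $t$, by \eqref{eq:positive}. The right side of \eqref{eq:energy} is then at most $2t-2$, which proves \eqref{eq:length}.

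Conversely, let $\phi$ be Euclidean. As $U$ is simply connected, there is an isometry $x:\R^n\to(U,G)$. Let $Z$ be its Jacobian and $C$ the pullback of $\frac12\nabla^3\phi$. Parallelism gives \eqref{eq:parallel} again, so $\partial_vZ=ZC_v$. Equality of mixed derivatives reads
\[
\partial_wC_v-\partial_vC_w=C_vC_w-C_wC_v.
\]
The left side is symmetric and the right side antisymmetric, so both vanish. The position field is parallel, since $D_vx-v\circ x=0$. It is therefore $Z\ee$ for a constant unit vector $\ee$, and $C_\ee=I$ because it is the unit of the product. Finally $d\phi=G(x,\cdot)=\ee\cdot du$ and $x=Z(0)x_C$. \qed

\subsection{Proof of Proposition~\ref{prop:normal}}\label{app:normal}

In \eqref{eq:diagonal}, the vectors $H_ie_i$ are the minimal idempotents of the product, so they are determined up to order. They are locally smooth, because $C_v$ has simple spectrum for generic $v$. They can be labelled globally, because $\R^n$ is simply connected.

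Put $P_i=e_ie_i\T$ and $\alpha_i=e_i\cdot du/H_i$. The first equation of \eqref{eq:field} says that $\sum_jP_j\alpha_j$ is closed. Since $\operatorname{tr}(P_i\,dP_j)=0$ for all $i,j$, taking the trace against $P_i$ gives $d\alpha_i=0$. Write $\alpha_i=dr_i$. Then
\[
du=\sum_iH_ie_i\,dr_i,\qquad G=\sum_iH_i^2dr_i^2,\qquad d\phi=\sum_iH_i^2dr_i,
\]
so $\pi_i=H_i^2$ and the $\partial_i$ are the minimal idempotents. As $H_i\le1$, the local diffeomorphism $r$ does not decrease lengths. Its source is complete, so it is a covering of $\R^n$, hence a diffeomorphism. Uniqueness follows from that of the idempotents.

We use the classical Lam\'e equations \cite{darboux,zakharov}. A metric $\sum_iH_i^2dr_i^2$, with $\beta_{ij}=\partial_iH_j/H_i$, is flat if and only if \eqref{eq:DE} holds and
\begin{equation}\label{eq:lame}
\partial_i\beta_{ij}+\partial_j\beta_{ji}+\sum_{l\ne i,j}\beta_{li}\beta_{lj}=0\qquad(i\ne j).
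\end{equation}
In that case, in flat coordinates, the orthonormal frame $e_i=\partial_iu/H_i$ satisfies
\begin{equation}\label{eq:frame}
\partial_je_i=\beta_{ij}e_j\quad(j\ne i),\qquad\partial_ie_i=-\sum_{j\ne i}\beta_{ji}e_j.
\end{equation}
For $H_i^2=\partial_i\phi$, these $\beta_{ij}$ are the symmetric functions in the proposition. This proves the direct statement.

For the converse, $\sum_i\partial_i\phi=1$ makes $H$ and $\beta$ invariant under translation by $\one$. Given \eqref{eq:DE}, the left side of \eqref{eq:lame} is $\sum_l\partial_l\beta_{ij}$, which vanishes. The metric is thus flat, and it is complete because the weights are bounded below. Let $u$ be a global isometry onto $\R^n$.

By \eqref{eq:frame}, $\partial_jP_i=\beta_{ij}(e_ie_j\T+e_je_i\T)=\partial_iP_j$ for $i\ne j$, so $\sum_iP_i\,dr_i$ is closed. The unit vector $\ee=\sum_jH_je_j$ is constant, since
\[
\partial_i\ee=\Bigl(\partial_iH_i+\sum_{j\ne i}\beta_{ij}H_j\Bigr)e_i=\frac1{2H_i}\,\partial_i\Bigl(\sum_jH_j^2\Bigr)e_i=0.
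\]
Hence \eqref{eq:diagonal} defines a product field with $\ee\cdot du=d\phi$, and Proposition~\ref{prop:fields} applies. \qed

\section{Proofs for the defect}

\subsection{Proof of Proposition~\ref{prop:improve}}\label{app:improve}

Throughout this proof, $O(\cdot)$ is entrywise with constants depending only on $n$, and $\delta$ is small in terms of $n$.

\emph{Step 1: two good pairs at one point nearly agree.} Let $(V,F)$ and $(V',F')$ be pairs at the same point with errors $O(\delta)$. All four matrices are invertible. We claim that, after applying one permutation to the columns of $V'$ and the rows of $F'$,
\begin{equation}\label{eq:match}
V^{-1}V'=I+O(\delta),\qquad F'V=I+O(\delta).
\end{equation}
Put $T=V^{-1}V'$, $M=FV'$ and $N=F'V$. The matrices $M$ and $N$ are entrywise nonnegative. Since $V\one=V'\one$, their row sums are $1+O(\delta)$, so they are bounded. From $M=(FV)T$ and $N=(F'V')T^{-1}$ we get
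\[
T=M+O(\delta),\qquad T^{-1}=N+O(\delta),\qquad MN=I+O(\delta).
\]
For each $i$ we have $(MN)_{ii}\ge1/2$ and $\sum_lM_{il}\le2$. So there is an index $l(i)$ with $N_{l(i),i}\ge1/4$. For $j\ne i$, nonnegativity gives $M_{j,l(i)}\le4(MN)_{ji}=O(\delta)$.

If $l(i)=l(i')$ with $i\ne i'$, a whole column of $M$, and hence of $T$, would be $O(\delta)$. This is impossible because $T^{-1}$ is bounded. So $l$ is a permutation, and we relabel it to be the identity. The off-diagonal entries of $M$ are then $O(\delta)$, and the row sums give $M=I+O(\delta)$. This proves \eqref{eq:match}.

\emph{Step 2: pairs from nearby points.} Take a pair $(V,F)$ at $x$ with error at most $\delta$, and use the columns of $V$ as a basis. Then $V=I$, $x=\one$, $F=I+O(\delta)$, and $U$ contains the open orthant.

Every $s\in[1/8,8]^n$ is a point of $U$ with $x/8\le s\le8x$. With $S=\diag(s)$, the pair $(S,S^{-1}F)$ at $s$ has error at most $64\delta$. By hypothesis there is also a pair $(V',F')$ at $s$ with error at most $\delta$. Match it to the first one by Step 1, and set $V^s=V'S^{-1}$ and $F^s=SF'$. The columns of $V^s$ lie in $\bar U$, the rows of $F^s$ are nonnegative on $U$, and
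\begin{equation}\label{eq:scaled}
V^s=I+O(\delta),\qquad F^s=I+O(\delta),\qquad(F^sV^s)_{ij}\le\delta\,\frac{s_i}{s_j}\quad(i\ne j).
\end{equation}

\emph{Step 3: mixing the pairs.} For $s,t\in[1/8,8]^n$ we have the identity
\[
F^sV^t+F^tV^s=F^sV^s+F^tV^t-(F^s-F^t)(V^s-V^t).
\]
The last product is $O(\delta^2)$ by \eqref{eq:scaled}, and $F^tV^s$ is entrywise nonnegative. Therefore
\begin{equation}\label{eq:mixed}
0\le(F^sV^t)_{ij}\le\delta\Bigl(\frac{s_i}{s_j}+\frac{t_i}{t_j}\Bigr)+O(\delta^2)\qquad(i\ne j).
\end{equation}
Let $f_i$ be the $i$-th row of $F^s$, where $s_i=1/8$ and all other entries of $s$ are $1$. Let $v_j$ be the $j$-th column of $V^t$, where $t_j=8$ and all other entries of $t$ are $1$. Then \eqref{eq:mixed} gives
\[
0\le f_i\cdot v_j\le\delta/4+O(\delta^2)\qquad(i\ne j).
\]
By \eqref{eq:scaled}, $f_i\cdot v_i=1+O(\delta)$ and $x=\sum_jc_jv_j$ with $c_j=1+O(\delta)$. Replace $v_j$ by $c_jv_j$, and then rescale $f_i$ so that $f_i\cdot v_i=1$. The result is a pair at $x$ with error at most $\delta/4+O(\delta^2)$. This is at most $\delta/2$ if $\delta_0$ is small enough.

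For the last assertion, suppose that $\delta^*=\sup_x\delta(U,x)\le\delta_0$. Then $\delta^*\le\delta^*/2$, so $\delta^*=0$ and $U$ is simplicial. \qed

\subsection{Proof of Lemma~\ref{lem:continuity}}\label{app:continuity}

\emph{Step 1: uniform bounds on the cone.} For $C\in\Cc(\sigma)$ we claim that
\begin{equation}\label{eq:dikin}
\ee+v\in\bar U_C\quad\text{if }|v|\le1/\sigma,\qquad\quad|p|\le\sigma\,\ee\cdot p\quad\text{if }p\in\bar U_C.
\end{equation}
These are the Dikin bounds of \cite{nn}. The solution of $\gamma'=Z(\gamma)^{-1}v$, $\gamma(0)=0$, satisfies $\gamma''=-C_{\gamma'}\gamma'$. Hence $|\gamma'(s)|\le|v|/(1-\sigma|v|s)$. For $|v|<1/\sigma$ it exists on $[0,1]$, and $x_C(\gamma(1))=\ee+v$. This gives the first bound.

The field $u\mapsto C(-u)$ also lies in $\Cc(\sigma)$, and its solution of \eqref{eq:Z} is $Z(-u)^{-\top}$. By what we have just shown, the image of $\xi$ contains $\ee+v$ for $|v|<1/\sigma$. The second bound then follows from \eqref{eq:positive}.

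\emph{Step 2: the defect is almost local.} For $0<\eta<1$ let $R=\sqrt{2\max(1/\eta,\sigma^2+1)}$. We claim that for $C,C'\in\Cc(\sigma)$
\begin{equation}\label{eq:local}
\sup_{|u|\le R}|x_C(u)-x_{C'}(u)|\le\eta/\sigma\quad\Longrightarrow\quad|\delta(C)-\delta(C')|\le(4n+6)\eta.
\end{equation}
Let $p\in\bar U_C$ with $\ee\cdot p=1$. By \eqref{eq:dikin}, $|p|\le\sigma$, and hence $p\le\sigma^2\ee$. So $y=p+\eta\ee$ satisfies $\eta\ee\le y\le(\sigma^2+1)\ee$. By \eqref{eq:length}, $y=x_C(u)$ with $|u|\le R$. Then
\[
p+2\eta\ee=x_{C'}(u)+\bigl(\eta\ee+x_C(u)-x_{C'}(u)\bigr)\in\bar U_{C'},
\]
again by \eqref{eq:dikin}. Thus $L=I+2\eta\,\ee\ee\T$ maps $\bar U_C$ into $\bar U_{C'}$ and, by symmetry, $\bar U_{C'}$ into $\bar U_C$.

If $(V,F)$ is an optimal pair for $U_C$ at $\ee$, then $(LV/(1+2\eta),\,FL)$ is a pair for $U_{C'}$ at $\ee$. The product of its two matrices is
\[
\frac{FV+4\eta(1+\eta)(F\ee)(\ee\T V)}{1+2\eta}.
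\]
The entries of $F\ee=FV\one$ lie in $[0,n+1]$. Those of $\ee\T V$ are nonnegative with sum one. So the new error is at most $\delta(C)+2\eta+4(n+1)\eta$. Exchanging $C$ and $C'$ proves \eqref{eq:local}.

\emph{Step 3: conclusion.} Along rays from the origin, \eqref{eq:Z} is a linear ordinary differential equation. Locally uniform convergence of the fields therefore implies that of the maps $x_C$, and (i) follows from \eqref{eq:local}.

For (ii), let $1\le z\le2$ and $|u|\le R$, and let $Z_z$ solve \eqref{eq:Z} for $C^{z,0}$. The function $Y_z(t)=Z_z(ztu)$ satisfies $Y_z'=z\,Y_zC_u(tu)$ with $Y_z(0)=I$. Variation of constants gives
\[
\|Y_z(1)-Y_1(1)\|\le(z-1)\,\sigma R\exp(2\sigma R).
\]
Moreover, $x_{C^{z,0}}$ has Lipschitz constant at most $\exp(2\sigma R)$ on the ball of radius $2R$. Together,
\[
\sup_{|u|\le R}|x_{C^{z,0}}(u)-x_C(u)|\le(z-1)(\sigma+1)R\exp(2\sigma R).
\]
Take $\eta\le\epsilon/(4n+6)$, and then $\theta\in(1,2]$ so close to $1$ that this bound is at most $\eta/\sigma$ for $z=\theta$. Neither choice depends on $C$. \qed

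\section{The resolvent solution}\label{app:resolvent}

\begin{proof}[Proof of Lemma~\ref{lem:resolvent}]
The Neumann series are $h_r=\sum_{m\ge0}(-T_r)^m1$ and
\begin{equation}\label{eq:neumann}
\Gamma_r(a,b)=\sum_{m\ge0}(-1)^m\int_{X_r^m}K(a,c_1)K(c_1,c_2)\cdots K(c_m,b)\,dc,
\end{equation}
where the term $m=0$ is $K(a,b)$. The first series gives the bound on $\tilde H_i$. The second shows that $\Gamma_r$ is symmetric. Both give the invariance under translation by $\one$ and the equivariance under permutations.

For smoothness, write each integration variable as $(i,r_i-s)$ with $s\ge0$, so that $r$ appears only in the arguments of $k$. A derivative of order $d$ falls on at most $d$ factors. On the $m$-th term it is therefore bounded by a constant, depending on $k$, $n$, $\varepsilon$ and $d$, times $(m+1)^d\varrho^m$. The series can thus be differentiated term by term, and all derivatives are bounded.

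If $(I+T_r)f_r$ does not depend on $r$, differentiation in $r_l$ gives
\[
(I+T_r)\,\partial_lf_r=-K(\cdot,b_l)f_r(b_l),\qquad\text{that is,}\qquad\partial_lf_r(a)=-\Gamma_r(a,b_l)f_r(b_l).
\]
Take $f_r=h_r$ and $a=b_i$ with $i\ne l$, so that $a$ does not depend on $r_l$. This gives $\partial_l\tilde H_i=\beta_{il}\tilde H_l$. Taking $f_r=\Gamma_r(\cdot,b_j)$ and $a=b_i$, with $i,j,l$ distinct, gives \eqref{eq:DE}.

Finally, the term $m=0$ of $\beta_{12}$ is $-k(r_1-r_2)$. Let $k,k'$ be two admissible functions. Replacing one factor at a time shows that their $m$-th terms in \eqref{eq:neumann} differ by at most $(m+1)\varrho^m\|k-k'\|_\infty$. For $\varrho\le1/4$ we have $\sum_{m\ge1}(m+1)\varrho^m\le7/9$. Hence
\[
\|\beta_{12}-\beta_{12}'\|_\infty\ge\tfrac29\|k-k'\|_\infty,
\]
which proves injectivity.
\end{proof}

\end{document}

**References** (these entries replace the incomplete bibliography block above)

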